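# A LOWER BOUND AND A ZERO-DIMENSIONAL EXAMPLE FOR IMPROPER PARETO MINIMA IN CONVEX MULTICRITERIA OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We ask how few Pareto minima of finitely many differentiable convex criteria on $R^n$ can fail to be properly efficient. Suppose that the Pareto set is nonempty and bounded and that the criteria have no common minimizer. Then improper minima exist, and their values have positive $(r-1)$-dimensional Hausdorff measure, where $r$ is the dimension of the set of properly efficient values. The Pareto set need not be closed, and the exponent is sharp. The bound has no topological counterpart: for every $r\ge1$ we construct $C^\infty$ examples whose improper minima and improper values have topological dimension zero.

*Key words:* Pareto minimum, properly efficient point, discrepancy function, Hausdorff measure, topological dimension, convex functions.

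## 1. INTRODUCTION

Let $\Phi=(\Phi^1,\dots,\Phi^m)$ consist of differentiable convex functions on $R^n$, and let $P=\{1,\dots,m\}$. Vectors are compared componentwise. A point $x^*$ is a *Pareto minimum* if $\Phi(x)\le\Phi(x^*)$ implies $\Phi(x)=\Phi(x^*)$. Karlin's sufficient condition [8] asks for multipliers with

$$\sum_{k\in P}\lambda_k\nabla\Phi^k(x^*)=0,\qquad \lambda_k>0,\ k\in P. \tag{1.1}$$

By Geoffrion [5], it characterizes the properly efficient points. We call these minima *proper* and the other Pareto minima *improper*, and use the same words for their values $\Phi(x^*)$.

Zlobec [11] made (1.1) necessary by allowing the sum to lie in a cone $E(x^*)$, his "discrepancy function". He also gave conditions at a single point under which $E(x^*)=0$ and the different notions of efficiency coincide. Can such a correction be dispensed with on the whole Pareto set? If not, how small can the set be on which it is needed?

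For locally polyhedral criteria there may be no improper minima at all, see Durier [3]. The closest results for smooth criteria use second-order assumptions. For strongly convex $C^2$ criteria whose Jacobian has rank $m-1$ on the Pareto set, Hamada et al. [6] identify this set with the simplex of weights. The improper minima then form an $(m-2)$-sphere. Gebken, Peitz and Dellnitz [4] assume invertible weighted Hessians and show that a multiplier vanishes on the edge of the Pareto critical set.

Without such assumptions, limits of Pareto values may be dominated, a phenomenon that goes back to [1]. One might then hope to make the entire edge dominated, so that no improper minimum is left. For bounded Pareto sets we show how far this can go. By Section 3, a set of positive measure in codimension one always survives, unless the criteria have a common minimizer. By Section 4, the surviving set can nevertheless be totally disconnected, in every dimension.

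## 2. THE MANIFOLD OF PROPER VALUES

In Sections 2 and 3 the Pareto set $X$ is nonempty and bounded. Let $J(x)$ be the Jacobian of $\Phi$. It is continuous, and

$$\Phi(x')-\Phi(x)\ge J(x)(x'-x). \tag{2.1}$$

For $A\subset P$, the symbols $y_A,\Phi_A,J_A$ denote the components or rows in $A$. Weights supported in $A$ are also regarded as vectors in $R^A$.

For $x^*\in X$ the set $\{\Phi\le\Phi(x^*)\}$ lies in $X$. Hence all sets $\{\Phi\le y\}$ are compact [9, Corollary 8.7.1]. It follows that $\Phi(R^n)$ and the convex set $Y=\Phi(R^n)+R^m_+$ are closed, and that every value lies above a Pareto value. Also, preimages of values tending to $y$ approach the compact set of preimages of $y$.

A differentiable convex function that is constant on a convex set has the same gradient throughout that set. Thus $J$ is constant on the preimages of a Pareto value $y$. We denote this matrix by $J(y)$ and its range by $T(y)$.

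The first lemma is a form of the piecewise linear lifting of Walkup and Wets [10].

**2.1. Lemma.** *For every subspace $T\subset R^A$ there is a Lipschitz map $\pi_T:R^A\to T$ such that $\pi_T(0)=0$, $\pi_T(z+t)=\pi_T(z)+t$ for $t\in T$, and $\pi_T(z)\le z$ for $z\in T+R^A_+$.*

Proof. Let $K$ be the orthogonal projection of $R^A_+$ on $T^\perp$. Triangulate $K$ into simplicial cones, lift their generators to $R^A_+$, and extend linearly. This gives a Lipschitz map $\sigma:K\to R^A_+$ with $\sigma(c)-c\in T$. Write $z=t+z'$ with $t\in T$, $z'\in T^\perp$, let $c$ be the point of $K$ nearest to $z'$, and put $\pi_T(z)=t+c-\sigma(c)$. For $z\in T+R^A_+$ this equals $z-\sigma(z')$. ■

**2.2. Lemma.** *Let $y=\Phi(x)$ and $y'=\Phi(x')$. Let $\mu,\mu'\ge0$ have support $S$, with $\mu\cdot J(x)(x'-x)\ge0$ and $\mu'\cdot J(x')(x-x')\ge0$. Then $b=y'-y-J(x)(x'-x)$ is nonnegative and*

$$\mu\cdot b\le\mu\cdot(y'-y)\le|\mu-\mu'|\,|y'_S-y_S|.$$

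Proof. By (2.1), $b\ge0$ and $\mu'\cdot(y'-y)\le0$. ■

**2.3. Lemma.** *Let $O\subset R^m$ be open, let $r$ be the largest rank of $J$ at proper values in $O$, and let $U$ be the set of proper values in $O$ of rank $r$. Near each $y\in U$, the set $U$ is the image of a neighbourhood of $0$ in $T(y)$ under a continuous map*

$$\psi_y(t)=y+t+\xi(t),\qquad \xi(t)\in T(y)^\perp,\quad \xi(t)=o(|t|).$$

*In particular, $U$ is a locally closed $r$-manifold.*

Proof. Put $T=T(y)$ and choose $\lambda>0$ in $T^\perp$. Let $\xi(t)$ minimize $|\lambda+\xi|^2/2$ subject to $\xi\in T^\perp$ and $y+t+\xi\in Y$.

The $T$-component of $\Phi$ is a submersion at a preimage of $y$, so some feasible $\xi$ is $o(|t|)$. By (2.1), every feasible $\xi$ is the $T^\perp$-component of a nonnegative vector. Hence $\lambda\cdot\xi\ge|\xi|\min_k\lambda_k$, and therefore $\xi(t)=o(|t|)$. The optimal value is convex and finite near $0$, so it is continuous there. Uniqueness then makes $\xi(t)$ continuous.

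The optimal value is also subdifferentiable near $0$. Thus there is $\kappa\in T$ such that $\psi_y(t)$ minimizes the functional $\nu=\lambda+\xi(t)+\kappa$ on $Y$. In particular $\nu\ge0$. If $\Phi(x_t)\le\psi_y(t)$, then $J(x_t)^{\mathsf T}\nu=0$, and $J(x_t)\to J(y)$ as $t\to0$. The map $J(y)^{\mathsf T}$ vanishes on $T^\perp$ and is injective on $T$, so $\kappa\to0$. Hence $\nu>0$ and $\psi_y(t)$ is a proper value. Its rank is at least $r$, so it lies in $U$.

Conversely, let $y'=y+t+\xi\in U$ be near $y$, with $t\in T$ and $\xi\in T^\perp$. Since $T(y')^\perp$ is near $T^\perp$, it contains a positive vector $\nu$ whose $T^\perp$-component is $\lambda+\xi$. Then $y'$ minimizes $\nu$ on $Y$, which implies $\xi=\xi(t)$. ■

**Remark.** The number $r$ is the Hausdorff dimension of the set of proper values in $O$. Indeed, on the proper values of a fixed rank $i$, positive multipliers can locally be chosen continuously. By Lemma 2.2, these values locally form a Lipschitz image of a subset of $R^i$.

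## 3. THE LOWER BOUND

**3.1. Theorem.** *Let the criteria be convex and differentiable, with a nonempty bounded Pareto set and no common minimizer. Let $O=\{y:w\cdot y>c\}$, where $w\ge0$, contain a Pareto value; the case $O=R^m$ is allowed. Let $r$ be the largest rank of $J$ at proper values in $O$. Then $r\ge1$, and some Lipschitz map $R^m\to R^{r-1}$ sends the improper values in $O$ onto a set with nonempty interior. In particular, these values exist and have positive $(r-1)$-dimensional Hausdorff measure.*

The proof occupies this section. We choose a generic maximal point of the edge of $U$ and cut $U$ into slices near it. A degree argument shows that many slices reach the edge. A maximum principle then rules out that they end in dominated values.

Proper values are dense among Pareto values by the Arrow–Barankin–Blackwell theorem [1], so $r$ is defined. It is positive because $J$ never vanishes. Take $U$ from Lemma 2.3 and put

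$$\Gamma=(\overline U\setminus U)\cap O .$$

The sets $\overline U$ and $\overline U\setminus U$ are compact.

The set $\Gamma$ is nonempty. Otherwise, let $w'$ be $w$ or $w+\varepsilon e_k$, with $\varepsilon>0$ small. Its maximum on $\overline U$ is attained in $O$, hence at some $y\in U$. Then $w'\perp T(y)$, so $y$ also minimizes $w'$ on $Y$. Thus all these functionals, and so all coordinates, are constant on $U$. This contradicts $r\ge1$.

*The base point.* Let $\Gamma^*$ consist of the points of $\Gamma$ that are maximal in $\overline U$ for the order $\le$. A point of $\overline U$ lying above a different point of $\overline U\cap O$ is not a Pareto value, so it belongs to $\Gamma$. Hence every $y\in\Gamma$ lies below some $y^*\in\Gamma^*$. The nonmaximal points of $\overline U$ form an $F_\sigma$ set, so $\Gamma^*$ is a nonempty $G_\delta$ set and Baire's theorem applies to it.

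For $A\subset P$, $\mu\ge0$ and $y\in\overline U$, put

$$g_A(\mu,y)=\min\{\mu\cdot\Phi(x):\Phi_A(x)\le y_A\}.$$

The minimum can be taken over $x\in\overline X$. Thus $g_A$ is lower semicontinuous in $y_A$ and uniformly Lipschitz in $\mu$. A lower semicontinuous function is continuous outside a meagre set, and the boundary of a closed set is nowhere dense. We can therefore fix $\hat y\in\Gamma^*$ with the following properties, both relative to $\Gamma^*$.

(i) Every $g_A(\mu,\cdot)$ is continuous at $\hat y$. (It suffices to consider rational $\mu$.)

(ii) The point $\hat y$ is interior to each of the following closed sets that contains it:

$$\operatorname{cl}\{y\in\Gamma^*:\mu\cdot y=g_A(\mu,y)\text{ for some }\mu\in Q\},$$
$$\{y\in\Gamma^*:\operatorname{rank}J_A(x)\le i\text{ for some preimage }x\text{ of }y\}.$$

Here $A\subset P$, $i$ is an integer, and $Q\subset R^m_+$ is a compact box with rational vertices, possibly degenerate.

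Maximality of $\hat y$ and compactness give

$$y\in\overline U,\quad y\ge\hat y-o(1)\quad\Longrightarrow\quad y\to\hat y . \tag{3.1}$$

In particular $y^*\to\hat y$ when $y\to\hat y$. Below, $o(\cdot)$ estimates are uniform as the points concerned tend to $\hat y$.

*The first multipliers.* As a limit of proper values, $\hat y$ minimizes some nonzero $\hat\lambda\ge0$ on $Y$. Choose $\hat\lambda$ with the largest support, and call this support $Z$. By (ii) with $A=\emptyset$, for $y\in\Gamma$ near $\hat y$ the point $y^*$ minimizes a weight $\lambda^y$ with support $Z$, and $\lambda^y\to\hat\lambda$.

Every value below $y^*$ therefore has the same $Z$-part $q=y_Z$. On the convex set

$$M(q)=\{x:\Phi_Z(x)\le q\}$$

we have $\Phi_Z=q$. So $J_Z$ is constant on $M(q)$ and annihilates differences of its points. Its range $L(q)$ is orthogonal to $\lambda^y$. By (ii) and lower semicontinuity of rank, $L(q)$ has constant dimension $\rho$ and tends to $L=L(\hat y_Z)$.

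Define $\pi(y)=\pi_L(y_Z-\hat y_Z)$ and $\pi^q(y)=\pi_{L(q)}(y_Z-q)$. By (2.1) and Lemma 2.1,

$$\pi(y)\le y_Z-\hat y_Z,\qquad \pi^q(y)\le y_Z-q\qquad(y\in Y). \tag{3.2}$$

For $y,y'\in\Gamma$ near $\hat y$, with $Z$-parts $q,q'$, we have

$$\pi^q(y')=q'-q+o(|q'-q|),\qquad \pi(y')-\pi(y)=q'-q+o(|q'-q|). \tag{3.3}$$

Indeed, $b=q'-q-\pi^q(y')$ is nonnegative and $\lambda^y\cdot b\le(\lambda^y-\lambda^{y'})\cdot(q'-q)$. This gives the first estimate. It places $q'-q$ within $o(|q'-q|)$ of $L$, which gives the second.

Fix a small closed ball $V\subset O$ about $\hat y$, and put $B=\{y_Z:y\in\Gamma\cap V\}$. This set is compact. By (3.3), $\pi$ is injective on $B$ when regarded as a function of $y_Z$.

Call $q\in B$ *regular* if all $g_Z(\mu,\cdot)$, regarded as functions on $B$, are continuous at $q$. Call $a\in L$ *good* if either $a\notin\pi(B)$ or $a=\pi(q)$ with $q$ regular. Regular points are dense in $B$, so good points are dense in $L$.

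*The second multipliers.* For $y\in\overline U$, let $N(y)$ be the set of nonzero $\mu\ge0$ with $\mu_Z=0$ and $\mu\cdot y=g_Z(\mu,y)$. For any preimage $x$ of $y$, the last equation is equivalent to

$$\mu\cdot J(x)(x'-x)\ge0\quad\text{for all }x'\in M(y_Z). \tag{3.4}$$

If $y_j\to\hat y$ and each $y_j\in\overline U$ lies below a point of $\Gamma$, then (i) gives

$$\mu_j\in N(y_j),\quad\mu_j\to\mu\ne0\quad\Longrightarrow\quad\mu\in N(\hat y). \tag{3.5}$$

Call $A\subset P$ *free* if $A\ne P$ and every preimage $x$ of $\hat y$ admits a direction $d$ with $J_A(x)d=0$ and $J_{P\setminus A}(x)d>0$. By Motzkin's theorem of the alternative, if $A\ne P$ is not free, then some preimage $x$ admits $\gamma$ with

$$J(x)^{\mathsf T}\gamma=0,\qquad 0\ne\gamma_{P\setminus A}\ge0 . \tag{3.6}$$

Hence $Z$ is free unless $Z=P$, for otherwise $\hat\lambda+\varepsilon\gamma$ would have larger support.

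**3.2. Lemma.** *Suppose that $J_A$ is constant on the preimages of $\hat y$, with range $L_A$. Let $p:R^m\to L_A$ be a Lipschitz function of $y_A$ such that $p(\hat y)=0$, $p(y+t)=p(y)+t_A$ whenever $t_A\in L_A$, and $p(y)\le y_A-\hat y_A$ on $Y$. Then $p$ is an open map on $U$ near $\hat y$. If $A$ is free, then for each $u\in U$ near $\hat y$ there is $y\in\Gamma$ with $p(y)=p(u)$, and $y\to\hat y$ as $u\to\hat y$.*

Proof. Let $\mathcal R:L_A\to R^n$ be a linear right inverse of the constant matrix $J_A$, and let $y\in U$ be near $\hat y$. If $A$ is free, compactness of the preimage of $\hat y$ lets us choose $d$ from a fixed finite subset of the kernel of that matrix so that $J_{P\setminus A}(y)d\ge1$. Otherwise put $d=0$.

For small $s\ge0$ and $z\in L_A$, let $y(s,z)=\psi_y(J(y)(sd+\mathcal Rz))$. Then

$$|p(y(s,z))-p(y)-z|\le\varepsilon(s+|z|),$$

where $\varepsilon$ is as small as we please once $y$ is close to $\hat y$. With $s=0$, Brouwer's fixed point theorem gives openness. With $s>0$, it gives $z$ such that $|z|\le2\varepsilon s$ and $p(y(s,z))=p(y)$. If $A$ is free, this move strictly increases every coordinate outside $A$.

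Now maximize $\sum_{k\notin A}y_k$ on the compact set

$$\{y\in\overline U:p(y)=p(u),\ y_{P\setminus A}\ge u_{P\setminus A}\}.$$

By (3.1) this set is close to $\hat y$. A maximizer cannot lie in $U$, so it lies in $\Gamma$. ■

**3.3. Lemma.** *Let $\hat\mu\in N(\hat y)$ and $A=Z\cup\operatorname{supp}\hat\mu$. Then $J_A$ is constant on the preimages of $\hat y$, and its rank $\rho_A$ exceeds $\rho$. There is a neighbourhood $W$ of $\hat y$ such that, for every regular $q$, the set*

$$\{y_A:y\in\Gamma\cap W,\ y_Z=q\}$$

*is a Lipschitz image of a subset of $R^{\rho_A-\rho-1}$. If $A=P$, then $\hat y$ and all these points $y$ are Pareto values.*

Proof. Suppose that $y\in\Gamma\cap V$ and that $N(y)$ contains a weight with the same support as $\hat\mu$. Then $\Phi(x)\le y$ forces $\Phi_A(x)=y_A$. So $J_A$ is constant on $\{\Phi\le y\}$, and $y$ is a Pareto value if $A=P$. This applies in particular to $\hat y$.

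Let $y\in\Gamma$ be near $\hat y$, with $y_Z=q$ regular. Property (ii) and regularity of $q$ give $\mu^y\in N(y^*)$ with the same support as $\hat\mu$, such that $\mu^y\to\hat\mu$. Hence $y_A=y^*_A$ and $\mu^y\in N(y)$. By (ii), the matrix $J_A$ has rank $\rho_A$ at the preimages of $y$. Its range therefore tends to the range $L_A$ at $\hat y$.

Take two such points $y,y'$ with the same $q$, and put $\delta=y'_A-y_A$. Their preimages lie in $M(q)$. By (3.4) and Lemma 2.2, $\delta$ is within $o(|\delta|)$ of $L_A$, and $\hat\mu\cdot\delta=o(|\delta|)$. Also $\delta_Z=0$. Thus $\delta$ is within $o(|\delta|)$ of

$$H=\{t\in L_A:t_Z=0,\ \hat\mu\cdot t=0\}.$$

Since $Z\ne P$, the set $Z$ is free, so $\dim H=\rho_A-\rho-1$. For small $W$, orthogonal projection on $H$ has a Lipschitz inverse on the set in question. ■

**3.4. Lemma.** *If $\hat\mu\in N(\hat y)$, then $A=Z\cup\operatorname{supp}\hat\mu$ is not free.*

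Proof. Choose a linear map $\Lambda:L\to L_A$ with $(\Lambda e)_Z=e$. Since $Z$ is free, there is $h\in L_A$ with $h_Z=0$ and $h_{A\setminus Z}>0$. Put

$$p^0(y)=\pi_{L_A}(y_A-\hat y_A),\qquad e=\pi-p^0_Z,\qquad p=p^0+\Lambda e-C|e|h .$$

For large $C$, the map $p$ satisfies the assumptions of Lemma 3.2, and $p_Z=\pi$.

The part of $U$ in a small open ball about $\hat y$ has a nonempty open image under $p$. For some good $a$, this image meets $\{t\in L_A:t_Z=a\}$, and the intersection has dimension $\rho_A-\rho$. If $A$ were free, Lemma 3.2 would place this intersection in $p(\{y\in\Gamma\cap W:\pi(y)=a\})$. By Lemma 3.3, that set is empty or has Hausdorff dimension at most $\rho_A-\rho-1$. ■

The next lemma uses the degree modulo 2 of a continuous map $U\to R^r$ with compact zero set (see [2, Chapter VIII]). The degree is zero for a map without zeros. It is invariant under homotopies whose zero set in $U\times[0,1]$ is compact.

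**3.5. Lemma.** *Let $W$ be a neighbourhood of $\hat y$. Suppose that $u\in U$ is sufficiently close to $\hat y$ and is maximal in $\overline U$. Then $Z\ne P$. Moreover, there are a Lipschitz map $t:R^m\to R^{r-\rho-1}$ and nonempty open sets $\Omega_1\subset L$, $\Omega_2\subset R^{r-\rho-1}$ such that every point of $\Omega_1\times\Omega_2$ equals $(\pi(y),t(y))$ for some $y\in\Gamma\cap W$ with $N(y)\ne\emptyset$.*

Proof. Here $o(1)$ refers to $u\to\hat y$. Let $\mathcal R:L\to R^n$ be a linear right inverse of $J_Z$ at $\hat y$, and put $\Lambda=J(u)\mathcal R$. Then $|\Lambda\tau|\le C|\tau|$ and $(\Lambda\tau)_Z=\tau+o(|\tau|)$.

There is $v\in T(u)\setminus\Lambda(L)$ with $v_Z=o(1)$ and $v_k\ge1$ for $k\notin Z$. If $Z\ne P$, this holds because $Z$ is free. If $Z=P$, then $\hat y$ is a proper value in $O\setminus U$, so $\rho<r$ and any short vector of $T(u)\setminus\Lambda(L)$ will do.

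Identify a complement of $\Lambda(L)+Rv$ in $T(u)$ with $R^{r-\rho-1}$. Define Lipschitz functions $\tau,s,t$ of $y$, with values in $L$, in $R$ and in this complement, by

$$\pi_{T(u)}(y-u)=\Lambda\tau+(C|\tau|+s)v+t .$$

On $\overline U$ the left side is at most $y-u$. Hence

$$y_k\ge u_k+sv_k+t_k\qquad(k\notin Z), \tag{3.7}$$

and, when $s=0$ and $t=0$,

$$y_Z=u_Z+\tau+o(|\tau|)+\sigma,\qquad\sigma\ge0 . \tag{3.8}$$

By maximality, $u$ is the only zero of $(\tau,s,t)$ in $\overline U$. Since $\pi_{T(u)}(\psi_u(z)-u)=z+o(|z|)$, the map $(\tau,s,t)$ has degree 1.

*First homotopy.* Let $y\in\overline U$ be a zero of

$$\big(\theta\tau+(1-\theta)(\pi-\pi(u)),\ s,\ t\big),\qquad0\le\theta\le1 .$$

Since $\tau\perp\hat\lambda$ and $\overline U$ is bounded, (3.8) shows that $\tau$ is bounded. A convex combination of (3.8) and (3.2) gives $y_Z\ge\hat y_Z-o(1)$. So $y\to\hat y$, by (3.7) and (3.1).

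If $y\notin U$, then $y\in\Gamma$ and $\lambda^y\cdot(y_Z-u_Z)\le0$. In (3.8) this forces $\sigma=o(|\tau|)$, whence $\pi(y)-\pi(u)=\tau+o(|\tau|)$. Then $\tau=0$ and $y=u$, a contradiction.

Thus, for $(a,b)=(\pi(u),0)$, the map

$$G_{a,b}=(\pi-a,\ s,\ t-b)$$

has degree 1 and no zero in the compact set $\overline U\setminus U$. Both properties persist for $(a,b)$ in an open neighbourhood $\Omega_1\times\Omega_2$, which we take of diameter $o(1)$. Fix $(a,b)$ in it.

*Reaching the edge.* Suppose that a map $(F,s,t-b)$ has degree 1. The map $(F,s-s_0,t-b)$ has no zero for large $s_0$, so this homotopy has a noncompact zero set. Hence there are $y_j\in U$ with

$$F(y_j)=0,\quad s(y_j)\ge0,\quad t(y_j)=b,\quad y_j\to y\notin U . \tag{3.9}$$

Apply this to $F=\pi-a$. By (3.2), (3.7) and (3.1), the limit lies in $\Gamma$ near $\hat y$. Its $Z$-part $q\in B$ satisfies $\pi(q)=a$.

*Second homotopy.* Let $\Pi$ be the orthogonal projection on $L$, and let $y\in\overline U$ be a zero of

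$$\big(\theta(\pi-a)+(1-\theta)\Pi\pi^q,\ s,\ t-b\big),\qquad0\le\theta\le1 .$$

The vector $\pi^q(y)\in L(q)$ is bounded above and orthogonal to a weight near $\hat\lambda$, so it is bounded. It therefore differs from $\Pi\pi^q(y)$ by $o(1)$. A convex combination of the inequalities (3.2), together with (3.7), again gives $y\to\hat y$.

If $y\in\Gamma$, then by (3.3) the first component of the homotopy is $y_Z-q+o(|y_Z-q|)$. So $y_Z=q$ and $G_{a,b}(y)=0$, which was excluded. Hence $(\Pi\pi^q,s,t-b)$ has degree 1.

Now apply (3.9) to $F=\Pi\pi^q$. As $\Pi$ is injective on $L(q)$, we get $\pi^q(y_j)=0$, so $(y_j)_Z\ge q$. The limit $y$ lies in $\Gamma\cap W$ by (3.7) and (3.1). Since it minimizes $\lambda^y$, we have $y_Z=q$. Thus $(\pi(y),t(y))=(a,b)$.

If $Z=P$, the Pareto values $y_j\ge y$ would equal $y\notin U$. So $Z\ne P$. Finally, no $x\in M(q)$ has $\Phi^k(x)<y_k$ for all $k\notin Z$, because its value would dominate $y_j$ for large $j$. The convex theorem of the alternative [9, Theorem 21.1] gives $N(y)\ne\emptyset$. ■

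**Proof of Theorem 3.1.** (a) *The set $N(\hat y)$ is nonempty.* Take $u_j\in U$ tending to $\hat y$. If infinitely many $u_j$ are maximal in $\overline U$, use Lemma 3.5 and (3.5). Otherwise, for large $j$, the point $u_j$ lies below a different point of $\Gamma$. The two have the same $Z$-part, so $Z\ne P$. Take positive multipliers at $u_j$ and replace their $Z$-components by zero. The result lies in $N(u_j)$, and (3.5) applies after normalization.

(b) *The point $\hat y$ is a Pareto value, and*

$$v\in T(\hat y),\quad v\le0,\quad\mu\in N(\hat y),\quad\mu\cdot v=0\quad\Longrightarrow\quad v=0 . \tag{3.10}$$

Let $\mu\in N(\hat y)$ and suppose that $A=Z\cup\operatorname{supp}\mu\ne P$. By Lemma 3.4, there is $\gamma$ as in (3.6). Let $\mu'$ be $\mu+\varepsilon\gamma$ with its $Z$-components replaced by zero. Since $J_Z$ annihilates differences in $M(\hat y_Z)$, condition (3.4) gives $\mu'\in N(\hat y)$ for small $\varepsilon>0$. The support has increased.

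Repeating this step, we reach the support $P\setminus Z$. So $\hat y$ is a Pareto value, and Lemma 3.3 is available with $A=P$. In (3.10), the relation $\hat\lambda\cdot v=0$ gives $v_Z=0$. Since $\gamma\cdot v=0$, each step preserves $\mu\cdot v=0$. Hence $v=0$.

(c) *The rank of $J(\hat y)$ is $r$.* By Lemma 3.2, $\pi$ is open on $U$ near $\hat y$. So there are $u\in U$ arbitrarily close to $\hat y$ with $\pi(u)$ good. Such a $u$ is maximal in $\overline U$. Indeed, a different point above it would be a dominated point of $\Gamma$ near $\hat y$ with regular $Z$-part, contrary to Lemma 3.3.

Apply Lemma 3.5 to $u$ and choose a good $a\in\Omega_1$. By Lemma 3.3, $\Omega_2$ is a Lipschitz image of a subset of $R^{\rho_P-\rho-1}$. Thus $\rho_P\ge r$. On the other hand, every point of $\overline U$ has a preimage where $\operatorname{rank}J\le r$, namely a limit of preimages of points of $U$. So $\rho_P=r$.

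(d) *Every $y\in\Gamma$ near $\hat y$ with $N(y)\ne\emptyset$ is an improper Pareto value.* Suppose that such points $y_j\to\hat y$ are dominated by values $\Phi(x'_j)$. Choose unit vectors $\mu_j\in N(y_j)$ and preimages $x_j$ of $y_j$ with $\operatorname{rank}J(x_j)\le r$. By (c), the ranges of $J(x_j)$ converge to $T(\hat y)$.

By (2.1), the vectors $v_j=J(x_j)(x'_j-x_j)$ are nonpositive and nonzero. By (3.4), $\mu_j\cdot v_j=0$. Limit points of $\mu_j$ and $v_j/|v_j|$ contradict (3.5) and (3.10). So the points in question are Pareto values. They have rank $r$ and lie in $O\setminus U$, hence they are improper.

Finally, apply Lemma 3.5 with $W$ small enough for (d) and with $u$ chosen as in (c). The image of the improper values in $O$ under $(\pi,t)$ contains $\Omega_1\times\Omega_2$, a nonempty open subset of an $(r-1)$-dimensional space. ■

## 4. A ZERO-DIMENSIONAL SET OF IMPROPER MINIMA

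We now show that Hausdorff measure cannot be replaced by topological dimension in Theorem 3.1.

**4.1. Lemma.** *Let $\varphi:R^m\to R$ be bounded and lower semicontinuous. There is a $C^\infty$ function $G\ge0$ on $R^m\times R$ such that $G(z,u)+|z|^2/2$ is convex and $G(z,u)=0$ exactly when $u\ge\varphi(z)$.*

Proof. Each point of the open set $\{u<\varphi(z)\}$ lies under a narrow downward paraboloid contained in that set. So the set is a countable union of sets $\{h_i>0\}$, where

$$h_i(z,u)=\delta_i(c_i-u)-|z-a_i|^2,\qquad\delta_i>0 .$$

Choose a convex $C^\infty$ function $\theta$ that vanishes on $(-\infty,0]$, is positive elsewhere, and has $0\le\theta'\le1$. Computing the Hessian shows that $\theta(h_i)+|z|^2$ is convex. Put $G=\sum\varepsilon_i\theta(h_i)$. Here the $\varepsilon_i>0$ have sum at most $1/2$ and decrease fast enough for locally uniform convergence of all derivatives. ■

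**4.2. Theorem.** *Let $m\ge2$ and $0\le\ell\le m-2$. There are $m$ convex $C^\infty$ criteria on $R^{m(m+2)}$ with a bounded Pareto set on which $J$ has rank $m-1$, such that:*

(i) *the proper minima and the proper values each form an open $(m-1)$-cell;*

(ii) *the improper minima and the improper values each form a set of topological dimension $\ell$.*

*For $\ell=0$, both improper sets are totally disconnected.*

Proof. Let $\Delta=\operatorname{conv}\{e_1,\dots,e_m\}$, and let $F$ be an $\ell$-dimensional face of $\Delta$. Enumerate the rational open balls of $R^m$ as $H_1,H_2,\dots$, and put

$$\chi(z)=\sum_i3^{-i}\,\mathbf 1_{H_i}(z),\qquad\varphi(z)=1+\min\{1,\operatorname{dist}(z,F)\}\,\chi(z).$$

Both functions are bounded and lower semicontinuous. The function $\chi$ maps $R^m$ injectively into a Cantor set. Its inverse is continuous, because the ternary digits of $\chi(z)$ record which balls contain $z$.

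Take $G$ from Lemma 4.1. In the variables $z^0,\dots,z^m\in R^m$ and $u_1,\dots,u_m\in R$, define the convex criteria

$$\Phi^k=\sum_{i=0}^m|z^i-e_k|^2+u_k^2+\sum_{i\in P\setminus\{k\}}G(z^i,u_i).$$

For $\lambda\in\Delta$, the function $\lambda\cdot\Phi$ equals, up to a constant,

$$|z^0-\lambda|^2+\sum_{i\in P}\Big(|z^i-\lambda|^2+\lambda_iu_i^2+(1-\lambda_i)G(z^i,u_i)\Big).$$

The terms are minimized separately, and $z^0=\lambda$.

If $\lambda_i>0$, the $i$-th term is strongly convex, so its minimizer is unique and continuous in $\lambda$. Comparison with $(z^i,u_i)=(\lambda,2)$ gives $|z^i-\lambda|\le2$ and $|u_i|\le2$.

If $\lambda_i=0$, the minimizers are $z^i=\lambda$, $u_i\ge\varphi(\lambda)$. On this half-line $u_i$ affects only $\Phi^i$, which increases strictly with it.

Therefore exactly one minimizer $x(\lambda)$ of $\lambda\cdot\Phi$ is Pareto minimal, the one with $u_i=\varphi(\lambda)$ whenever $\lambda_i=0$. Every Pareto minimum minimizes some $\lambda\cdot\Phi$, so the Pareto set is the bounded set $x(\Delta)$.

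Since $z^0=\lambda$, the point $x(\lambda)$ minimizes no other weighted sum with weights in $\Delta$. It is thus proper exactly when $\lambda>0$. The $z^0$-gradients $2(\lambda-e_k)$ and the relation $J^{\mathsf T}\lambda=0$ show that the rank is $m-1$.

Put $y(\lambda)=\Phi(x(\lambda))$. The weight is a continuous function of $x(\lambda)$. It is also a continuous function of $y(\lambda)$: if $y(\lambda_j)\to y(\lambda)$ and $\lambda_j\to\lambda'$, then $x(\lambda)$ minimizes $\lambda'\cdot\Phi$, so $\lambda'=\lambda$. As $x(\cdot)$ is continuous for $\lambda>0$, this proves (i).

Let $\Sigma$ be the relative interior of a proper face of $\Delta$. On $\Sigma$, both $x(\lambda)$ and $y(\lambda)$ are continuous functions of $(\lambda,\varphi(\lambda))$. Conversely, choose $k$ with $\lambda_k=0$ on $\Sigma$. Then $u_k=\varphi(\lambda)$, and $y_k(\lambda)-\varphi(\lambda)^2$ is continuous on $\Sigma$. Hence $x(\Sigma)$ and $y(\Sigma)$ are both homeomorphic to the graph of $\varphi$ over $\Sigma$.

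If $\Sigma\subset F$, this graph is a copy of $\Sigma$. Otherwise $\Sigma$ is disjoint from $F$, and the graph is homeomorphic to the zero-dimensional set $\chi(\Sigma)$. Each improper set is thus a finite union of relatively $F_\sigma$ pieces whose largest dimension is $\ell$. A separable metric space that is a countable union of closed sets of dimension at most $\ell$ has dimension at most $\ell$ [7, Theorem III.2]. This proves (ii). ■

## 5. COMPARISONS WITH EARLIER RESULTS

Zlobec's necessary condition [11, Corollary 2.2] has the form

$$\sum_{k\in P}\lambda_k\nabla\Phi^k(x^*)\in E(x^*),\qquad\lambda_k>0,\ k\in P, \tag{5.1}$$

where $E(x^*)$ is the polar of an intersection of cones of directions of constancy. Theorem 3.1 limits every possible improvement of the right-hand side.

**5.1. Corollary.** *Let the criteria be convex and differentiable, with a nonempty bounded Pareto set and no common minimizer. Let $r$ be the Hausdorff dimension of the set of proper values, and let $E$ be any point-to-set mapping for which (5.1) is necessary for Pareto minimality. Then the Pareto minima with $E(x^*)\ne\{0\}$ have positive $(r-1)$-dimensional Hausdorff measure. Moreover, for each $w\ge0$, the supremum of $w\cdot\Phi$ over all Pareto minima equals its supremum over the improper ones.*

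Proof. At an improper minimum, the sum in (5.1) is nonzero. Since $\Phi$ is Lipschitz on the bounded set $X$, the first claim follows from Theorem 3.1 with $O=R^m$. For the second, let $c$ increase to the supremum. ■

For these problems, therefore, the hypothesis $E(x^*)=0$ of [11, Corollary 4.2] can never hold on the whole Pareto set. Neither can the conditions at the end of [11] under which the three notions of efficiency coincide.

In the other direction, Theorem 4.2 shows how much the sphere of improper minima in [6] depends on the individual criteria being strongly convex. Our examples satisfy the rank condition of [6], and all their positively weighted sums are strongly convex. Yet for $\ell=0$ they contain no arc of improper minima.

The remaining examples concern the exponent and the assumptions of Theorem 3.1.

**5.2. Example.** For $\Phi^k=|x-e_k|^2$ on $R^m$, $m\ge2$, the Pareto set is $\Delta$ and $r=m-1$. The improper minima form the relative boundary of $\Delta$. They and their values have finite $(r-1)$-dimensional measure, so the exponent cannot be raised.

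**5.3. Example.** Differentiability cannot be dropped. For $|x|$ and $|x-1|$, every Pareto minimum minimizes the sum of the criteria and is properly efficient.

Nor is it enough that the Pareto *values* be bounded. Let $C=\{x\in R^2:|x_1|<1,\ x_2\ge(1-x_1^2)^{-1}\}$ and

$$\Phi^1=(x_1+1)^2+\operatorname{dist}(x,C)^2,\qquad\Phi^2=(x_1-1)^2+\operatorname{dist}(x,C)^2 .$$

These criteria are convex and differentiable. A point outside $C$ is dominated, because increasing $x_2$ brings it closer to $C$. Every point of $C$ satisfies (1.1). The Pareto values form a bounded open arc, and all of them are proper.

**5.4. Example.** The improper minima cannot in general be found by minimizing single criteria. Let $a_1,\dots,a_5$ be the vertices of a regular pentagon on the unit circle, and let

$$\Phi^k=(a_k\cdot x-1)^2+\varepsilon|x-a_k|^2,\qquad k=1,\dots,5 .$$

The unique minimizer of $\Phi^k$ is $a_k$. For small $\varepsilon>0$, the other four gradients at $a_k$ are close to negative multiples of the vectors $a_j$, $j\ne k$, so they positively span the plane. Hence all five individual minimizers are proper. Here $r=2$, and by Theorem 3.1 the improper minima nevertheless have positive length.
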